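# A Dimension Threshold for Team-Optimal Exchange of Local Estimates over Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the agents of a network can attain the oracle mean-square error by disclosing only their local estimates. Each of $m$ agents repeatedly takes a noisy $q$-dimensional linear measurement of a $p$-dimensional Gaussian state. Sayin, Kozat and Başar showed that local estimates suffice over trees of cliques, and gave a scalar counterexample over the four-cycle. We show that a large enough state dimension removes the obstruction caused by cycles, and we find exactly how large it must be. Every connected network $G$ has a rational threshold $\rho(G)$ such that, for almost all measurement matrices, local estimates attain the oracle cost at every horizon if and only if $p/q\ge\rho(G)$. The threshold has a min–max formula and can be computed in polynomial time. It never exceeds $(m-1)/2$, and rings attain this bound. We also evaluate it exactly for grids, hypercubes and dense random networks. In particular, with scalar measurements, local estimates attain the oracle cost over almost every large network if $p\ge3$, and over almost none if $p\le2$.

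## 1. Introduction

In a network of sensing agents, a local estimate is the most natural message to send. The agent computes it anyway, and it has the dimension of the state. Its drawback is that it blends many measurements. When the network has cycles, one measurement can reach an agent inside several estimates, and the agent may be unable to count it exactly once.

Sayin, Kozat and Başar [1] study this difficulty as a team problem. Their benchmark is an oracle that gives each agent every measurement as early as the hop distances allow. They show that exchanging local estimates matches the oracle over trees and over "tree networks involving cell structures", i.e., block graphs. They also show that it fails over a cycle of four agents with a scalar state. For other networks, they propose either relaying time-stamped measurements or pruning to a spanning tree.

However, a sensor often sees only a few directions of the state, and different sensors see different directions. An estimate then carries some trace of where its ingredients came from. This raises the following question: *over a given network, how many state dimensions per measurement dimension are needed for local estimates to match the oracle?* We answer it for every network and every horizon, for generic sensors.

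The closest results outside [1] come from social learning. Mossel, Olsman and Tamuz [2] consider a scalar state and one measurement per agent, all of equal variance. They prove that estimates converge in the least possible time over trees and distance-transitive graphs. This includes rings, which turn out to be a worst case in our setting. Li and Tan [3] identify trees of cliques as the favorable networks for agents who know only their own neighborhoods. For a scalar state and feedforward networks, Stolarczyk et al. [4] characterize lossless aggregation by a row-space condition and find a sharp transition for random layers. Our balanced sets are defined by the same kind of condition. Dasaratha, Golub and Hak [5] show that diverse signals can give nearly optimal aggregation in large neighborhoods. These works do not determine the state dimension that a given network requires.

Our formula belongs to the theory of principal partitions of matroids [6], and we use the translation argument of discrete convex analysis [7]. If every measurement had its own independent generic sensor, the rank that we need would follow from the known link between generic matrices and matroid union [8, 9]. Here each sensor is reused at all times, and an agent needs one particular sum rather than all the measurements. We handle both points by combining time invariance with the standard device of differentiating a generic identity.

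The contributions are the following. 1) We prove that a single threshold on $p/q$ decides whether local estimates attain the oracle cost, and we give a formula for it. 2) We identify the measurements that an agent can recover above the threshold, and show that below it the network never permanently catches up with the oracle. 3) We prove the sharp bound $\rho(G)\le(m-1)/2$. 4) We give an optimal recursion with constant combination matrices for bipartite networks. 5) We compute the threshold for rings, hypercubes, grids and dense random networks.

Section 2 states the problem and reduces it to linear algebra. Section 3 establishes the threshold. Section 4 treats its extreme values and bipartite networks. Section 5 works out the examples, and Section 6 concludes.

*Notation:* A prime denotes the transpose and $\otimes$ the Kronecker product. The network $G$ is undirected and connected, with $m\ge2$ agents and hop distance $d(\cdot,\cdot)$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $\pi_i$. A *block graph* is a connected graph in which the vertices of every cycle are pairwise adjacent.

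## 2. Team Problem and Oracle Performance

We use the model of [1]. At times $t=1,2,\dots$, agent $j$ observes
$$y_{j,t}=H_jx+n_{j,t},\qquad H_j\in\mathbb R^{q\times p}.$$
The state $x$ is Gaussian with mean $\bar x$ and covariance $\Sigma_x\succ0$. The noise $n_{j,t}$ is zero-mean Gaussian with covariance $\Sigma_{n_j}\succ0$. The state and all noise vectors are independent. The network and the model are common knowledge, and links carry real numbers exactly. The team cost of actions $u_{i,t}$ over a horizon $T$ is $\sum_{t\le T}\sum_iE\|x-u_{i,t}\|^2$.

### 2.1. The Oracle and the Local Estimates

The oracle action is
$$u^o_{i,t}=E\big[x\mid y_{j,\tau}:\ \tau\le t-d(i,j),\ j=1,\dots,m\big].$$
Under the *exchange of local estimates*, the actions are defined recursively by
$$u_{i,t}=E\big[x\mid y_{i,\tau},\ \tau\le t;\ \ u_{k,\tau},\ k\in\mathcal N_i,\ \tau<t\big].$$
Since $u_{i,t}$ is a function of the oracle's data, its excess mean-square error is $E\|u_{i,t}-u^o_{i,t}\|^2$. Hence the oracle cost is attained if and only if $u_{i,t}=u^o_{i,t}$ almost surely for all $i$ and $t\le T$. All these actions are affine in the measurements, whose joint density is positive. An almost sure equality between them is therefore an identity.

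Put $F_j=H_j'\Sigma_{n_j}^{-1}\in\mathbb R^{p\times q}$, and set $y_{j,\tau}=0$ for $\tau\le0$. Gaussian conditioning gives
$$u^o_{i,t}=P_{i,t}^{-1}\Big(\Sigma_x^{-1}\bar x+\sum_{\tau\le t}v_{i,\tau}\Big),\qquad v_{i,t}=\sum_jF_j\,y_{j,t-d(i,j)},\tag{1}$$
where $P_{i,t}=\Sigma_x^{-1}+\sum_j\max\{t-d(i,j),0\}F_jH_j$ is deterministic. Thus the oracle actions of an agent up to time $t$ carry the same information as its increments $v$ up to time $t$.

### 2.2. A Kernel Condition

Fix an agent $i$. The objects below depend on $i$, which we usually omit from the notation.

A *slot* is a pair $(j,s)$ with $j\ne i$ and an integer $s\ge0$, called its *age*. At time $t$ it stands for the measurement $y_{j,t-d(i,j)-s}$. We use the slot sets
$$E_{i,t}=\{(j,s):s<t-d(i,j)\},\qquad E^n=\{(j,s):s<n\}.$$
The first lists the measurements of other agents that the oracle has at time $t$. Both sets are *closed*, meaning that they contain $(j,s)$ whenever they contain $(j,s+1)$.

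For $k\in\mathcal N_i$, the extra delay of a route from $j$ to $i$ through $k$ is
$$\varepsilon_{kj}=1+d(k,j)-d(i,j)\in\{0,1,2\}.$$
We call $k$ a *first hop* towards $j$ if $\varepsilon_{kj}=0$. Every $j\neq i$ has a first hop.

Take basis vectors $e_{k,s}$ for $k\in\mathcal N_i$ and $s\ge0$, where $e_{k,s}$ labels the message $v_{k,t-1-s}$. Put $e_{k,s}=0$ for $s<0$. The *arrival vector*
$$a_{j,s}=\sum_{k\in\mathcal N_i}e_{k,\,s-\varepsilon_{kj}}$$
marks the received messages that contain the measurement in slot $(j,s)$. It depends only on the network. For a finitely supported family $w=(w_{j,s})$ of vectors in $\mathbb R^q$, define
$$Mw=\sum_{j,s}a_{j,s}\otimes F_jw_{j,s},\qquad Lw=\sum_{j,s}F_jw_{j,s}.$$
The *kernel condition on $E$* is the statement that $Mw=0$ implies $Lw=0$ for all $w$ supported on $E$.

**Proposition 2.1.** *The exchange of local estimates attains the oracle cost over horizon $T$ if and only if the kernel condition holds on $E_{i,T}$ for every $i$.*

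*Proof.* Suppose that all actions before time $t$ are oracle actions, and let $w$ collect the measurements in the slots $E_{i,t}$. By (1), the data of agent $i$ amount to its own measurements and $Mw$. Given its own measurements, $u^o_{i,t}$ is an invertible affine function of $Lw$.

If the kernel condition holds on $E_{i,t}$, then $Lw$ is a linear function of $Mw$. So $u^o_{i,t}$ is a function of the agent's data, and the tower property gives $u_{i,t}=u^o_{i,t}$. If the condition fails, adding a violating vector to $w$ changes $u^o_{i,t}$ but not $u_{i,t}$. The claim follows by induction on $t$, because the sets $E_{i,t}$ increase with $t$. $\square$

## 3. A Threshold for the Disclosure of Local Estimates

### 3.1. The Four-Cycle Revisited

In the counterexample of [1], agent 1 has neighbors 2 and 3, and agent 4 is opposite to it. At time 3, after removing its own contribution, agent 1 receives
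$$F_2y_{2,2}+F_4y_{4,1}\quad\text{and}\quad F_3y_{3,2}+F_4y_{4,1}.$$
It needs $F_2y_{2,2}+F_3y_{3,2}+F_4y_{4,1}$. For $p=q=1$ this sum cannot be formed. For $p=2$, $q=1$ and pairwise non-parallel sensors, the agent can solve for all three measurements.

In a larger network, an agent can usually solve for only some of the measurements. It may still succeed if scalar weights on its messages count each of the remaining ones exactly once. We show that, for generic sensors, this is the only way to succeed.

### 3.2. Balanced Sets and the Core

For a finite slot set $S$, let $\operatorname{rk}S$ be the rank of its arrival vectors. Call $S$ *balanced* if some linear functional $\varphi$ satisfies $\varphi(a_{j,s})=1$ for all $(j,s)\in S$. For a finite closed set $E$, define
$$\rho_i(E)=\min_{\substack{B\subseteq E\\ B\text{ balanced}}}\ \max_{B\subsetneq S\subseteq E}\ \frac{|S|-|B|}{\operatorname{rk}S-\operatorname{rk}B}.\tag{2}$$
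A zero denominator gives $+\infty$, and an empty maximum is $0$. The choice $B=\varnothing$ shows that $\rho_i(E)$ is finite. The *thresholds* of the network are
$$\rho_T(G)=\max_i\rho_i(E_{i,T}),\qquad \rho(G)=\sup_T\rho_T(G).$$

For $\xi>0$, the function $f_\xi(S)=|S|-\xi\operatorname{rk}S$ is supermodular:
$$f_\xi(S)+f_\xi(R)\le f_\xi(S\cap R)+f_\xi(S\cup R).$$
Its maximizers among the subsets of $E$ are therefore stable under intersection. We call the least maximizer the *core*, and denote it by $K(E,\xi)$.

Time invariance enters through the linear map $\sigma e_{k,s}=e_{k,s-1}$. It satisfies $\sigma a_{j,s+1}=a_{j,s}$ and $\sigma a_{j,0}=0$. Put
$$S^-=\{(j,s):(j,s+1)\in S\},\qquad S^+=E^1\cup\{(j,s+1):(j,s)\in S\}.$$
The map $\sigma$ sends the span of $S^+$ onto the span of $S$. Its kernel there has dimension $\pi_i$, because $a_{k,0}=e_{k,0}$ for $k\in\mathcal N_i$. Hence
$$|S^+|=|S|+m-1,\qquad \operatorname{rk}S^+=\operatorname{rk}S+\pi_i.\tag{3}$$

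**Lemma 3.1.** *Let $E$ be finite and closed, and let $\xi>0$.*

*(a) If $E\subseteq\tilde E$, with $\tilde E$ finite and closed, and $\xi\ge\tilde\xi>0$, then $K(E,\xi)\subseteq K(\tilde E,\tilde\xi)$.*

*(b) If $S$ and $R$ maximize $f_\xi$ in $E$, so does $S^+\cap R$. In particular, the core is closed.*

*(c) The core $K(E,\xi)$ is balanced if and only if $\xi\ge\rho_i(E)$. Consequently, $\rho_i(E)$ is nondecreasing in $E$.*

*(d) Either $\rho_i(E)=0$, or $\rho_i(E)=a/b$ for integers $1\le a\le m-1$ and $1\le b\le\pi_i$.*

*Proof.* Write $K=K(E,\xi)$ and $f=f_\xi$.

(a) Let $\tilde K=K(\tilde E,\tilde\xi)$. Then
$$f(K)-f(K\cap\tilde K)\le f_{\tilde\xi}(K)-f_{\tilde\xi}(K\cap\tilde K)\le f_{\tilde\xi}(K\cup\tilde K)-f_{\tilde\xi}(\tilde K)\le0.$$
So $K\cap\tilde K$ maximizes $f$, and minimality gives $K\subseteq\tilde K$.

(b) We have $S^+\cup R=(S\cup R^-)^+$. By (3), passing from a set to its $+$ version adds a constant to $f$. Supermodularity for $S^+$ and $R$ therefore gives
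$$f(S)+f(R)\le f(S^+\cap R)+f(S\cup R^-).$$
Both sets on the right lie in $E$, so both are maximizers. With $S=R=K$ we get $K\subseteq K^+$, which says that $K$ is closed.

(c) By (2), $\xi\ge\rho_i(E)$ means that some balanced $B$ satisfies $f(S)\le f(B)$ whenever $B\subseteq S\subseteq E$. If $K$ is balanced, take $B=K$. Conversely, for such a $B$,
$$f(K\cap B)\ge f(K)+f(B)-f(K\cup B)\ge f(K).$$
Hence $K\subseteq B$, and $K$ is balanced. Monotonicity in $E$ now follows from (a).

(d) Let $\rho=\rho_i(E)>0$ and $S=K(E,\rho)$. For $\tilde\xi<\rho$ close enough to $\rho$, the set $R=K(E,\tilde\xi)$ also maximizes $f_\rho$, since $E$ has finitely many subsets. By (a) and (c), $S\subsetneq R$.

By (b), $U=S^+\cap R$ is a maximizer containing $S$. Since $R$ is closed, $U$ also contains a slot of least age in $R\setminus S$. Thus $S\subsetneq U\subseteq S^+$ and
$$|U|-|S|=\rho\,(\operatorname{rk}U-\operatorname{rk}S).$$
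Now apply (3). $\square$

### 3.3. Generic Sensors

The next lemma connects the core with the estimation problem.

**Lemma 3.2.** *Let $E$ be finite and closed, and let $N$ be the space of vectors $w$ supported on $E$ with $Mw=0$. For all $(F_j)$ outside the zero set of a nonzero polynomial:*

*(a) The slots on which some vector of $N$ is nonzero are exactly those of $K(E,p/q)$.*

*(b) The kernel condition holds on $E$ if and only if $K(E,p/q)$ is balanced.*

*Proof.* Both assertions concern whether appending certain rows to $M$ increases its rank. We may therefore treat the entries of the $F_j$ as indeterminates and work over their field $\mathbb F$ of real rational functions. Ranks over $\mathbb F$ equal the ranks at all real points outside the zero set of a nonzero polynomial.

Let $S$ be the set of slots on which some vector of $N$ is nonzero.

*Step 1: isolating a slot.* For $w\in N$, put $w^-_{j,s}=w_{j,s+1}$. Then $Mw^-=(\sigma\otimes I)Mw=0$, so $w^-\in N$. In particular, $S$ is closed.

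Fix an agent $j$ whose slots in $S$ have ages $0,\dots,\lambda-1$, where $\lambda\ge1$. Write $w_{j,s,1}$ for the first component of $w_{j,s}$, and consider
$$\Omega_j=\{(w_{j,0,1},\dots,w_{j,\lambda-1,1}):w\in N\}\subseteq\mathbb F^\lambda .$$
Some $w\in N$ has $w_{j,\lambda-1}\ne0$, and we may assume that its first component is nonzero. Indeed, exchanging two columns of $F_j$ defines an automorphism of $\mathbb F$. Applying it to $w$ and exchanging the same two components of every $w_{j,s}$ preserves $N$.

The shifts of this vector form a triangular basis of $\mathbb F^\lambda$, so $\Omega_j=\mathbb F^\lambda$. Consequently, for each $(j,s)\in S$ there is a $w\in N$ with $w_{j,s,1}=1$ and $w_{j,\tau,1}=0$ for $\tau\ne s$.

Let $\partial$ denote differentiation with respect to the $(\nu,1)$ entry of $F_j$, and let $g_\nu$ be the $\nu$th unit vector of $\mathbb F^p$. For this $w$,
$$(\partial M)w=a_{j,s}\otimes g_\nu,\qquad(\partial L)w=g_\nu.$$
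Differentiating $Mw=0$ gives
$$a_{j,s}\otimes g_\nu=-M(\partial w).\tag{4}$$

*Step 2: identifying $S$.* Since $w$ is supported on $S$, so is $\partial w$. By (4), $M$ maps the vectors supported on $S$ onto the whole space
$$\operatorname{span}\{a_{j,s}:(j,s)\in S\}\otimes\mathbb F^p.$$
Therefore $\dim N=q|S|-p\operatorname{rk}S$.

For any $R\subseteq E$, the vectors of $N$ supported on $R$ form a space of dimension at least $q|R|-p\operatorname{rk}R$. Hence $S$ maximizes $f_{p/q}$. If $R$ is another maximizer, that space is all of $N$, and so $S\subseteq R$. This proves (a).

*Step 3: the kernel condition.* If $\varphi$ balances $S$, then $Lw=(\varphi\otimes I)Mw=0$ for every $w\in N$.

Conversely, suppose that $L$ vanishes on $N$. Then $L=CM$ on the vectors supported on $E$, for some matrix $C$ over $\mathbb F$. Take $(j,s)\in S$, the vector $w$ of Step 1, and $\nu=1$. Differentiating $Lw=0$ and using (4), we obtain
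$$g_1=-L(\partial w)=-CM(\partial w)=C(a_{j,s}\otimes g_1).$$
Thus $\varphi(a)=g_1'C(a\otimes g_1)$ equals $1$ on every arrival vector of $S$. These linear equations for $\varphi$ have real coefficients and a solution over $\mathbb F$, so they have a real solution. $\square$

Next we show that only boundedly many ages matter. Put $n_0=2m(m-1)$.

**Lemma 3.3.** *For every finite closed $E$, we have $\rho_i(E)\le\rho_i(E^{n_0})$.*

*Proof.* Suppose not. By Lemma 3.1(d), there are positive integers $p$ and $q\le m$ with
$$\rho_i(E^{n_0})\le p/q<\rho_i(E).$$
Namely, take $p/q=\rho_i(E^{n_0})$ if this number is positive, and $p/q=1/m$ otherwise. By Lemmas 3.1(c) and 3.2, there are real $F_j$ for which the kernel condition holds on $E^{n_0}$ and fails on $E$.

Write $w_s=(w_{j,s})_{j\ne i}\in\mathbb R^{q(m-1)}$. For fixed matrices $A_0,A_1,A_2$, the equation $Mw=0$ reads
$$A_0w_s+A_1w_{s+1}+A_2w_{s+2}=0\qquad(s\ge0).$$
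Let $X_n$ be the space of pairs $(w_0,w_1)$ arising from solutions supported on $E^n$. These spaces increase with $n$, and
$$X_{n+1}=\{(w_0,w_1):\ (w_1,w_2)\in X_n\text{ and }A_0w_0+A_1w_1+A_2w_2=0\text{ for some }w_2\}.$$
Once two consecutive spaces agree, all later ones agree. So the sequence is constant from $n=2q(m-1)\le n_0$ onwards.

Take a solution supported on $E$ with $Lw\ne0$. One of its shifts satisfies $\sum_jF_jw_{j,0}\ne0$. There is then a solution $\tilde w$ supported on $E^{n_0}$ with the same age-zero part, and
$$L\tilde w-L\tilde w^-=\sum_jF_j\tilde w_{j,0}\ne0.$$
Either $\tilde w$ or $\tilde w^-$ violates the kernel condition on $E^{n_0}$, a contradiction. $\square$

For $T\ge2m^2$ we have $E^{n_0}\subseteq E_{i,T}$. Therefore
$$\rho_T(G)=\rho(G)=\max_i\rho_i(E^{n_0})\qquad(T\ge2m^2).\tag{5}$$

### 3.4. The Threshold Theorem

**Theorem 3.1.** *Fix $G$, $p$, $q$, the prior and the noise covariances. For Lebesgue-almost every $(H_1,\dots,H_m)$, the following hold.*

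*(i) For every $T$, the exchange of local estimates attains the oracle cost over horizon $T$ if and only if $p/q\ge\rho_T(G)$. It does so over all horizons if and only if $p/q\ge\rho(G)$.*

*(ii) If $p/q\ge\rho_T(G)$ and $t\le T$, then at time $t$ agent $i$ can recover the measurement in a slot of $E_{i,t}$ if and only if that slot lies outside $K(E_{i,t},p/q)$.*

*(iii) If $p/q<\rho(G)$, then among any $2m^2$ consecutive time instants there is one at which some agent has strictly larger mean-square error than its oracle.*

*Proof.* The map $H_j\mapsto F_j$ is a linear bijection, and there are countably many finite closed sets. Outside a null set, Lemma 3.2 therefore applies to all of them and to all agents.

Part (i) follows from Proposition 2.1, Lemma 3.2(b) and Lemma 3.1(c).

In (ii), the agent knows its own measurements and $Mw$. These determine $w_{j,s}$ exactly when every kernel vector supported on $E_{i,t}$ vanishes at $(j,s)$. Now apply Lemma 3.2(a).

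For (iii), equation (5) gives an agent $i$ and a vector $w$ supported on $E^{n_0}$ with $Mw=0$ and $Lw\ne0$. Suppose that all actions are oracle actions in a window of $2m^2$ instants ending at time $t$. Add $w$ to the measurements in the slots of agent $i$ at time $t$.

The altered measurements have time stamps at least $t-(m-1)-(n_0-1)$, so they lie in the window. Actions before the window are thus unchanged. The neighbors' actions in the window up to time $t-1$ are oracle actions, and they are unchanged because $Mw=0$. Hence $u_{i,t}$ is unchanged while $u^o_{i,t}$ changes, a contradiction. $\square$

**Remark 3.1.** *Some assumption on the sensors is necessary. If all $H_j$ equal the same nonzero row, the kernel condition is that of the scalar problem, whatever $p$ is. Theorem 3.1 holds with probability one whenever the sensors are drawn from a joint density.*

### 3.5. Computational Complexity

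By (5) and Lemma 3.1(d), $\rho(G)$ is one of $O(m^2)$ fractions and is determined by slot sets of size $O(m^3)$. It is zero exactly when $E^{n_0}$ is balanced for every agent. For each positive candidate $\xi$, the core is the least minimizer of the submodular function $-f_\xi$, whose values are found by Gaussian elimination.

A rational submodular function can be minimized in polynomial time [10]. A slot belongs to the least minimizer exactly when forbidding it raises the minimum. Finally, testing balance means solving a linear system. Hence $\rho(G)$ is computable in time polynomial in $m$.

## 4. Extreme Thresholds and Bipartite Networks

### 4.1. The Largest and Smallest Thresholds

If $p\ge q(m-1)$, the columns of $m-1$ generic matrices $F_j$ are independent, and every measurement can be read off. Half of this dimension is always enough for optimal estimation, although an agent of degree one then cannot recover all measurements.

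**Theorem 4.1.** *Every connected network of $m$ agents satisfies $\rho(G)\le(m-1)/2$.*

*Proof.* Let $\xi=(m-1)/2$ and $K=K(E,\xi)$, for any agent and any finite closed $E$. We show that $K$ is balanced, and may assume that it is nonempty.

Since $K$ is closed, $K^-\subsetneq K$ and $|K|-|K^-|=|K\cap E^1|\le m-1$. The map $\sigma$ sends the span of $K$ onto that of $K^-$, and it kills the arrival vectors of age zero. Minimality of $K$ gives $f_\xi(K^-)<f_\xi(K)$. Hence
$$\xi\operatorname{rk}(K\cap E^1)\le\xi\,(\operatorname{rk}K-\operatorname{rk}K^-)<m-1=2\xi .$$
So the vectors $a_{j,0}$ with $(j,0)\in K$ are parallel. They are nonzero $0$–$1$ vectors, and are therefore equal.

It follows that one neighbor $k$ is a first hop towards every agent that occurs in $K$. The functional that sums the coordinates $e_{k,s}$ over all $s$ balances $K$. $\square$

Section 5.1 shows that this bound is attained for every $m\ge4$. At the other end, the networks found in [1] are precisely those with threshold zero.

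**Proposition 4.1.** *If $G$ is a block graph, then $\rho(G)=0$. Otherwise $E^2$ is unbalanced for some agent, and $\rho(G)>1$.*

*Proof.* If $E$ is balanced, then $\rho_i(E)=0$. If it is not, then every balanced $B\subseteq E$ satisfies $|E|-|B|>\operatorname{rk}E-\operatorname{rk}B$. Indeed, equality would make the vectors of $E\setminus B$ independent modulo the span of $B$, and the balancing functional would extend to $E$. So $\rho_i(E)>1$ in this case.

Let $G$ be a block graph. Take a shortest path $P$ from $i$ to $j$ with first hop $k$, and another neighbor $l$ of $i$. We claim that $\varepsilon_{lj}=\varepsilon_{lk}$. If $\varepsilon_{lj}=2$, then $l$ is not adjacent to $k$, and the claim holds. Otherwise, a shortest path from $l$ to $j$ avoids $i$. Its first vertex on $P$ lies on a cycle through $i$, so it is adjacent to $i$ and must be $k$. Then $d(l,j)=d(l,k)+d(k,j)$, which gives the claim.

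Thus $a_{j,s}=a_{k,s}$. The vectors $a_{k,s}$ with $k\in\mathcal N_i$ are independent, since each is $e_{k,s}$ plus terms of smaller age. Every finite slot set is therefore balanced.

Conversely, suppose that $E^2$ is balanced for every agent $i$. The slots $(k,0)$ force $\varphi(e_{k,0})=1$. The slot $(j,0)$ then shows that $j$ has a unique first hop $k$. Comparing $(j,1)$ with $(k,1)$ gives
$$|\{l:\varepsilon_{lj}=1\}|=|\mathcal N_i\cap\mathcal N_k|.$$
The set on the right is contained in the set on the left, so they are equal. Hence

$(*)$ first hops are unique, and every $l\in\mathcal N_i$ with $d(l,j)=d(i,j)$ is adjacent to the first hop towards $j$.

In particular, two vertices with two common neighbors are adjacent.

Suppose that some cycle is not a clique, and take a shortest one. If it does not preserve distances, two of its vertices are joined by a path that is shorter than both arcs and internally disjoint from the cycle. This gives two shorter cycles. They are cliques sharing two vertices, so their union is a clique, a contradiction. The cycle thus preserves distances and has length at least four. Any vertex $i$ on it and a farthest vertex $j$ on it then violate $(*)$. $\square$

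### 4.2. A Recursive Algorithm for Bipartite Networks

**Proposition 4.2.** *If $G$ is bipartite, then $\rho(G)=\max_i\rho_i(E^1)$. If $p/q\ge\rho(G)$, then for almost all sensors there are constant $p\times p$ matrices $C_{ik}$ such that the increments in (1) obey*
$$\mu_{ik,t}=v_{k,t-1}-v_{i,t-2}+\mu_{ik,t-2},\qquad v_{i,t}=F_iy_{i,t}+\sum_{k\in\mathcal N_i}C_{ik}\,\mu_{ik,t},\tag{6}$$
*with all variables zero for $t\le0$.*

*Proof.* Let $p/q\ge\max_i\rho_i(E^1)$. For almost all sensors, the kernel condition holds on $E^1$ for each agent $i$. So there are matrices $C_{ik}$ with
$$\sum_{k:\,\varepsilon_{kj}=0}C_{ik}F_j=F_j\qquad(j\ne i).$$
Define $\mu_{ik,t}=\sum_{j:\,\varepsilon_{kj}=0}F_jy_{j,t-d(i,j)}$. The second equation of (6) follows.

In a bipartite network $\varepsilon_{kj}\in\{0,2\}$ for all $j$, including $j=i$. Hence $v_{k,t-1}=\mu_{ik,t}+v_{i,t-2}-\mu_{ik,t-2}$, which is the first equation.

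By (1) and (6), local estimates attain the oracle cost at all horizons. Theorem 3.1 then gives $p/q\ge\rho(G)$. Since $p/q$ was arbitrary, $\rho(G)\le\max_i\rho_i(E^1)$. The reverse inequality follows from monotonicity and (5). $\square$

Over a tree one may take $C_{ik}=I$. Recursion (6) then removes old information in the same way as the OEDOL algorithm of [1].

## 5. Illustrative Examples

This section proves the values in Table 1. Its first row is Proposition 4.1.

**Table 1.** Exact thresholds.

| Network | $\rho(G)$ |
|---|---|
| Block graph | $0$ |
| Ring of $m\ge4$ agents | $(m-1)/2$ |
| Hypercube of dimension $n\ge2$ | $(2^n-1)/n$ |
| $n_1\times n_2$ grid with $n_1,n_2\ge3$ | $n_1+n_2-2$ |
| Dense random network (Theorem 5.1) | $(m-1)/\min_i\pi_i$ |

For a fixed agent $i$, we identify the slot $(j,0)$ with the agent $j$. Its arrival vector is the indicator of the first hops towards $j$.

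**Lemma 5.1.** *Let $\gamma=(m-1)/\pi_i$. If $|J|\le\gamma\operatorname{rk}J$ for all $J\subseteq E^1$, and $E^2$ is unbalanced, then $\rho_i(E^{n_0})=\gamma$.*

*Proof.* For a slot set $S$, put $J_s=\{j:(j,s)\in S\}$. Ordered by age, the arrival vectors form a block triangular matrix. So $\operatorname{rk}S\ge\sum_s\operatorname{rk}J_s$, and hence $|S|\le\gamma\operatorname{rk}S$. Taking $B=\varnothing$ in (2) gives the upper bound.

For $S=E^{n_0}$ we have $|S|=\gamma\operatorname{rk}S$ by (3). Every balanced $B$ is a proper subset of this $S$, and $|S|-|B|\ge\gamma(\operatorname{rk}S-\operatorname{rk}B)$. This gives the lower bound. $\square$

### 5.1. Rings and Hypercubes

These networks are vertex-transitive and are not block graphs. By Proposition 4.1, $E^2$ is unbalanced for every agent.

In a ring, a subset of $E^1$ of rank one consists of agents with the same first hops, and there are at most $(m-1)/2$ of them. A subset of rank two has at most $m-1$ elements. Lemma 5.1 gives $\rho=(m-1)/2$.

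In the hypercube, the age-zero arrival vectors are the nonzero vectors of $\{0,1\}^n$, each occurring once. In a subspace of dimension $r$, some $r$ coordinates determine the others, so it contains at most $2^r-1$ of these vectors. Since $(2^r-1)/r$ increases with $r$, Lemma 5.1 gives $\rho=(2^n-1)/n$.

### 5.2. Grids

Grids are bipartite, so by Proposition 4.2 we need only consider $E^1$. Put $b=n_1-1$ and $c=n_2-1$.

For any agent $i$, let $B$ consist of the agents outside its row and column. Each of them has one horizontal and one vertical first hop, so weights $1/2$ balance $B$. On the span of $B$, the horizontal and the vertical coordinates have equal sums. The remaining $b+c$ agents have unit arrival vectors, which lie outside this span. Thus (2) gives $\rho_i(E^1)\le b+c$.

Now let $i$ be a corner and $\xi<b+c$. Note that $bc\ge b+c$. A set of rank one has at most $bc$ elements, and
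$$f_\xi(E^1)=bc+b+c-2\xi>bc-\xi>0.$$
So the core is all of $E^1$. It contains two unit vectors and their sum, and is therefore unbalanced. This proves $\rho=b+c$.

**Remark 5.1.** *Over an $n\times n$ grid with scalar sensors, $p=2n-2$ suffices. An agent then receives at most $8(n-1)$ numbers per step, while eventually $n^2-1$ new measurements of other agents enter its oracle action at each step. Optimal estimation thus begins far below the dimension needed to recover the measurements.*

### 5.3. Random Networks

**Theorem 5.1.** *Let each link be present independently with probability $\eta=\eta(m)\le\eta_0<1$, where $\eta^2m/\log m\to\infty$. With probability tending to one, $G$ is connected and*
$$\rho(G)=\frac{m-1}{\min_i\pi_i}=\frac{1+o(1)}{\eta}.$$

*Proof.* By the Chernoff bound, all degrees are $(1+o(1))\eta m$ with probability tending to one. Fix $i$ and condition on a neighbor set of such a size $\pi$. Put $\gamma=(m-1)/\pi$. Then $\eta\pi/\log m\to\infty$, and $\gamma-1\ge c_1\gamma$ for large $m$, with a constant $c_1>0$.

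For $k\in\mathcal N_i$, let $b_k$ be the $k$th unit vector of $\mathbb R^{\mathcal N_i}$. For a non-neighbor $j\neq i$, let $b_j$ be the indicator of $\mathcal N_i\cap\mathcal N_j$. The latter vectors are independent, with independent Bernoulli entries.

Except with probability at most $m^2(1-\eta)^{\pi-1}=o(1/m)$, each non-neighbor's vector has at least two ones. In that case $G$ is connected, $b_j=a_{j,0}$ for all $j\neq i$, and $E^1$ is unbalanced.

It remains to exclude a set $J$ whose vectors $b_j$ have rank $r\ge1$ while $|J|>\gamma r$. Since $|J|\le\gamma\pi$, we have $r<\pi$. After discarding elements outside a basis, we may assume $|J|=\lfloor\gamma r\rfloor+1$. Choose a basis $D\subseteq J$ containing $J\cap\mathcal N_i$. Then $J\setminus D$ consists of more than $(\gamma-1)r$ non-neighbors whose vectors lie in the span of $D$.

Put $h=\min\{r,\pi-r\}$. We claim that there are at most $m^{2\gamma h}$ possible pairs $(J,D)$. If $r\le\pi/2$, listing $D$ and then $J\setminus D$ gives at most $m^{\gamma r+1}\le m^{2\gamma h}$ choices. If $r>\pi/2$, fewer than $\gamma h$ agents other than $i$ lie outside $J$. Consequently,
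$$|D\setminus\mathcal N_i|=r-|J\cap\mathcal N_i|<\gamma h.$$
The complement of $J$ and the set $D\setminus\mathcal N_i$ determine the pair, and each has at most $m^{\gamma h}$ choices.

Fix a pair and condition on the vectors of $D$. In their span, some $r$ coordinates determine the others. As in Odlyzko's argument [11], each vector of $J\setminus D$ lies in this span with probability at most
$$\max\{\eta,1-\eta\}^{\pi-r}\le e^{-(1-\eta_0)\eta(\pi-r)}.$$
These events are conditionally independent, and $r(\pi-r)\ge h\pi/2$. So, for a constant $c_2>0$ and large $m$, a violating set of rank $r$ exists with probability at most
$$m^{2\gamma h}\,e^{-(1-\eta_0)\eta(\pi-r)(\gamma-1)r}\le\big(m^2e^{-c_2\eta\pi}\big)^{\gamma h}\le m^{-3}.$$
Summing over $r$ and $i$, we find that Lemma 5.1 applies to every agent with probability tending to one. Equation (5) completes the proof. $\square$

**Corollary 5.1.** *Let $q=1$, fix $p$, and take generic sensors. As $m\to\infty$, the fraction of connected labeled networks over which local estimates attain the oracle cost at all horizons tends to $1$ if $p\ge3$, and to $0$ if $p\le2$.*

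*Proof.* Take $\eta=1/2$. With probability tending to one, the minimum degree is $m/2-(1+o(1))\sqrt{m\log m/2}$ [12, Chapter 3]. Theorem 5.1 then gives $2<\rho(G)<3$, and Theorem 3.1 applies. $\square$

### 5.4. Networks of Twenty Agents

The numerical section of [1] takes $m=20$, $p=10$, $q=1$ and Gaussian random sensors. To exchange estimates over a network with cycles, it passes to a spanning tree and incurs a cost above the oracle cost of the original network.

For these parameters, Theorem 4.1 gives $\rho(G)\le9.5<p/q$. With probability one, the exchange of local estimates therefore attains the oracle cost over *every* connected network of twenty agents, at every horizon. In exact arithmetic, the loss caused by pruning can be avoided without enlarging the messages. The same holds for 21 agents, and it fails for the ring of 22.

## 6. Conclusion

For generic sensors, whether local estimates attain the oracle cost depends on the network through a single rational number. Above this threshold, each agent recovers the measurements outside its core and accounts for those inside it with scalar weights. Below it, suboptimal actions recur forever. The threshold is zero for block graphs, bounded for random networks of fixed density, of order $\sqrt m$ for square grids, and largest for rings.

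As in [1], we have assumed exact real-valued links. We have not bounded the conditioning of the optimal weights, and the effect of quantization near the threshold remains open. It would also be natural to determine the thresholds of sparse random and geometric networks.
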